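# Data-Aware Beamforming for Analog Gradient Aggregation: Multiscale Design and a Matching Barrier for Continuous and Stable Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—In analog gradient aggregation with a uniform-forcing transceiver, the gradient noise is set by a max–min beamforming problem whose weights are the squared norms of the weighted local gradients. This problem is NP-hard in general. We determine, up to absolute constants, the gain available to continuous and to stable receivers, for every profile of gradient norms. We assume independent Rayleigh fading, perfect channel knowledge, $K$ clients and $M$ antennas, with $K\ge M\ge C_0\ln^2K$. The answer is $M/W$, where $W$ is a weak-$\ell_1$-type norm of the weights. A polynomial-time multiscale design attains this order with high probability, and keeps it with a continuously moving beam under band-limited fading. Conversely, with high probability no continuous beam keeps a higher order over a coherence interval, even with unlimited computation and knowledge of the future. When $K/M$ is bounded, the same threshold holds on a single channel realization for stable algorithms, with constants independent of $K/M$. The converse also covers normalized polynomial algorithms of degree $o(M/\ln^3(eK/M))$. For equal weights, beams that are better by a factor of order $\ln(K/M)$ exist with probability at least 0.95, so these receivers miss the optimum by an unbounded factor.**

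***Index Terms*—Federated learning (FL), max–min beamforming, over-the-air transmission, overlap gap property, physical-layer multicasting.**

## I. Introduction

Wireless federated learning (FL) lets many Internet of Things devices train one model without uploading their data. In analog gradient aggregation (AGA), all devices transmit their gradients on the same radio resource, and the channel adds them. A uniform-forcing transceiver [2], [3] makes the received sum unbiased. Its noise level is then dictated by the client that the receive beam serves worst.

Guo, Liu, and Lau [1] observed that this client depends on the data as well as on the channel. They let each client report its gradient norm, called the data state information (DSI), and optimized the beam using both the DSI and the channel state information (CSI). The optimized gain determines their learning rate and convergence speed. They proposed two solvers, successive convex approximation (SCA) and selection combining, and compared them by simulation. Their analysis replaces the gain by a single-antenna bound. It therefore leaves open how much gain a practical receiver can obtain, and how this depends on the DSI.

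The beam optimization is a weighted multicast beamforming problem, which is NP-hard [4]. Semidefinite relaxation (SDR) has an approximation ratio of order $K$ [5]. SCA [6], branch and bound [7], and dimension reduction [8] give further solvers. Scaling laws have been obtained for multicast capacity [9] and for single-antenna over-the-air computation [10]. The strongest general lower bound on the gain that we know of follows from Ball's complex plank theorem [11], which is an existence statement.

A separate literature studies algorithmic barriers in random optimization. The overlap gap property [12] obstructs stable and low-degree algorithms [13], including for the symmetric binary perceptron [14]. Its tree-shaped version is due to Huang and Sellke [15]. Achievable projections of real Gaussian point clouds are studied in [17], and Huang, Sellke, and Sun have announced thresholds for Lipschitz algorithms in perceptron models. We are not aware of a published threshold for the weighted beamforming problem considered here.

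This article gives such a threshold for independent Rayleigh fading with perfect CSI and $K\ge M\ge C_0\ln^2K$. The contributions are as follows.

1) *Efficient Design for Every DSI Profile:* We identify a statistic $W$ of the DSI and attain a gain of order $M/W$ by solving $O(\ln K)$ convex problems. This exceeds the mean gain of selection combining by a factor of order at least $M/\ln M$. It matches the order of the plank bound for every profile, and exceeds it by a factor of order $\ln(K/M)$ for some profiles.

2) *Matching Limit on Beam Tracking:* The proposed beam moves continuously under band-limited fading and keeps this order of gain. No continuous beam keeps a higher order over a coherence interval. This converse needs no computational assumption.

3) *Matching Barrier for Stable Algorithms:* For bounded $K/M$, the proposed design is stable, and no stable design achieves a higher order. Low-degree polynomial designs face the same barrier.

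Three earlier ideas are used. Repairing constraints in stages of decreasing size goes back to Kim and Roche [20]; see also [21]. Embedding a binary tree in a crossing path comes from interlacement percolation [18], [19]. The Markov chain argument that turns a geometric obstruction into a vanishing success probability is from [16].

Section II gives the model. Section III presents the design, and Section IV the converse results. Section V discusses the consequences for learning, and Section VI concludes. Proofs are in the appendices, and Table I lists the notation.

**TABLE I. Symbols and Notations**

| Symbol | Description |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |
| $x^+$ | $\max\{x,0\}$ |
| $\mathbf e_1$ | First coordinate vector |
| $c$, $C$ | Positive absolute constants that may change between occurrences |
| $c_1$, $C_0$, $C_1$ | Fixed positive absolute constants |

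## II. System Model and Basic Assumptions

### A. Data-and-CSI-Aware Aggregation

Client $k$ has a local gradient $\mathbf g_k\in\mathbb R^B$, a weight $d_k$, an energy budget $P$, and a channel $\mathbf h_k\in\mathbb C^M$. Put $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$. We call $q_k=d_k^2\|\mathbf g_k\|^2$ the *demand* of client $k$, and label the clients so that $q_1\ge\dots\ge q_K>0$. Known path losses can be absorbed into the demands.

The *gain* of a receive beam $\mathbf v\ne\mathbf 0$ is

$$\Gamma(\mathbf v;\mathbf H)=\min_k\frac{|\mathbf h_k^H\mathbf v|^2}{q_k\|\mathbf v\|^2},\tag{1}$$

and we set $\Gamma(\mathbf 0;\mathbf H)=0$. By [1, eqs. (10), (22)], the server obtains $\mathbf g=\sum_kd_k\mathbf g_k$ in Gaussian noise of variance $\sigma_0^2/(2P\Gamma)$ per coordinate, where $\sigma_0^2$ is the receiver noise power. Problem $\mathcal P(B)$ of [1] is to maximize (1).

The gain depends only on the line spanned by $\mathbf v$. We measure the distance between lines by

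$$\operatorname{dist}(\mathbf v,\mathbf v')=\left(1-\frac{|\mathbf v^H\mathbf v'|^2}{\|\mathbf v\|^2\|\mathbf v'\|^2}\right)^{1/2}.$$

This is the operator norm of the difference of the two orthogonal projections. It therefore obeys the triangle inequality in any Hilbert space.

### B. Basic Assumptions

*Assumption 1 (Rayleigh Fading):* The entries of $\mathbf H$ are independent $\mathcal{CN}(0,1)$ variables known to the server. The demands are arbitrary and do not depend on $\mathbf H$. Moreover, $K\ge M\ge\max\{2,C_0\ln^2K\}$, where $C_0$ is sufficiently large.

In particular, $M$ exceeds any absolute constant needed below.

*Assumption 2 (Time Variation):* On the window $t\in[0,1]$ the demands are fixed. The entries of $\mathbf H(t)$ are independent copies of a stationary, circularly symmetric, unit-variance Gaussian process. Its angular Doppler frequencies lie in $[-K,K]$, and its autocorrelation satisfies $|\rho(1)|\le1/2$.

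Such a process has smooth paths. An example is Clarke's model $\rho(t)=J_0(\Omega t)$ with $2\le\Omega\le K$. Assumption 2 is used only for the tracking results.

*Definition 1 (Stable Designs):* A *design* is a measurable map $\mathbf H\mapsto F(\mathbf H)\in\mathbb C^M$, which may also depend on the demands and on an independent random seed. Let

$$\mathbf H_\varepsilon=\sqrt{1-\varepsilon^2}\,\mathbf H+\varepsilon\widetilde{\mathbf H},$$

where $\widetilde{\mathbf H}$ is an independent copy of $\mathbf H$. The same seed is used on both inputs. The design has *sensitivity* at most $D$ if

$$\mathbb E\|F(\mathbf H)-F(\mathbf H_\varepsilon)\|^2\le D\varepsilon^2\quad\text{for all }\varepsilon\in(0,1).$$

A sequence of designs indexed by $M$ is *stable* if, for every $r>0$,

$$\lim_{\varepsilon\to0}\limsup_{M\to\infty}\Pr\{\|F(\mathbf H)-F(\mathbf H_\varepsilon)\|>r\}=0.$$

Suppose that $F$ is a polynomial of degree $D$ in the real and imaginary parts of $\mathbf H$, normalized by $\mathbb E\|F\|^2\le1$. Its Hermite expansion bounds the mean-square change by $2(1-(1-\varepsilon^2)^{D/2})\le2D\varepsilon^2$. Its sensitivity is therefore at most $2D$.

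### C. Effective Load and Two Examples

Define the total demand $Q=\sum_kq_k$, which is the variable $C_t$ of [1], and the *effective load*

$$W=\max\Big\{\sum_{k\le M}q_k,\ \max_{M<k\le K}kq_k\Big\}.\tag{2}$$

Since $kq_k\le Q$, and $q_k\le W/k$ for $k>M$, we have

$$W\le Q\le W\,(1+\ln(K/M)).$$

*1) Equal Demands:* If all $q_k$ are equal, then $W=Q$.

*2) Heavy-Tailed Demands:* If $q_k=1/\max\{k,M\}$, then $W=1$, whereas $Q$ is of order $1+\ln(K/M)$.

## III. Multiscale Transceiver-Parameter Optimization

### A. Existing Guarantees

With one antenna selected, (1) is exponentially distributed with mean $1/Q$. Selection combining thus has mean gain $(1+\frac12+\dots+\frac1M)/Q$.

For equal demands $q$, the SDR value is at most $\|\mathbf H\|^2/(Kq)$, which is $O(1/q)$ with high probability. The ratio in [5] then certifies a gain of order only $1/Q$.

Ball's theorem [11] states that, for complex unit vectors $\mathbf u_k$ and numbers $t_k\ge0$ with $\sum_kt_k^2=1$, some unit $\mathbf v$ satisfies $|\mathbf u_k^H\mathbf v|\ge t_k$ for all $k$. Hence some beam has gain at least $(\sum_kq_k/\|\mathbf h_k\|^2)^{-1}$, which is of order $M/Q$.

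### B. Proposed Design

We admit the clients in groups of decreasing demand. Each new group is independent of the current beam, so only a small multiple of $M$ of its members are in a deep fade. A small correction lifts these members. The corrections shrink geometrically, which lets every group reuse all $M$ antennas.

Let $\theta=10^{-4}$, $J=\lceil\log_4(K/M)\rceil$, and $\delta_j=\theta2^{-j}$. The groups are

$$\mathcal G_0=\{1,\dots,M\},\qquad\mathcal G_j=\{k\le K:4^{j-1}M<k\le4^jM\}\quad(1\le j\le J).$$

Client $k$ is given the amplitude floor

$$\phi_k=\begin{cases}\max\{\theta,\ \theta^2\sqrt{Mq_k/W}\},&k\in\mathcal G_0,\\ \delta_j,&k\in\mathcal G_j,\ j\ge1.\end{cases}$$

From (2) and the definition of the groups,

$$\phi_k^2\ge\theta^4Mq_k/W\ \text{ for all }k,\qquad\phi_k^2\ge\theta^2M/(4k)\ \text{ for }k>M.\tag{3}$$

Start from $\mathbf x_{-1}=\mathbf e_1$. For $j=0,\dots,J$, perform three steps.

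1) *Set targets.* For $k\in\mathcal G_j$, let $y_k=\mathbf h_k^H\mathbf x_{j-1}$ and $z_k=\max\{|y_k|,\phi_k\}\,y_k/|y_k|$. If $y_k=0$, let $z_k=\phi_k$. These targets are never changed.

2) *Widen tolerances.* For $k\in\mathcal G_i$ with $i\le j$, let $r_{k,j}=\frac12|z_k|\big(1-(2/3)^{j-i+1}\big)$.

3) *Correct the beam.* Compute

$$\tilde{\mathbf x}_j=\arg\min_{\mathbf x}\ \|\mathbf x-\mathbf x_{j-1}\|^2+\sum_{k\in\mathcal G_0\cup\dots\cup\mathcal G_j}\big[(|\mathbf h_k^H\mathbf x-z_k|-r_{k,j})^+\big]^2,\tag{4}$$

and let $\mathbf x_j$ be its projection onto the ball $\|\mathbf x-\mathbf e_1\|\le1/2$.

The output is $\mathbf x_J$. Problem (4) is smooth and strongly convex, and $1/2\le\|\mathbf x_j\|\le3/2$ always holds.

### C. Performance

*Theorem 1 (Achievable Gain):* Under Assumption 1, with probability at least $1-e^{-cM}$, we have $|\mathbf h_k^H\mathbf x_J|\ge\phi_k/4$ for all $k$. Consequently, with $c_1=\theta^4/144$,

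$$\Gamma(\mathbf x_J;\mathbf H)\ge c_1\frac MW,\qquad\frac{|\mathbf h_k^H\mathbf x_J|^2}{\|\mathbf x_J\|^2}\ge c_1\frac Mk\quad\text{for all }k>M.$$

An implementation using $O(K^{3/2}M\ln^2K)$ arithmetic operations has the same guarantee.

*Proof:* See Appendix A. ∎

*Theorem 2 (Continuity and Stability):* Let Assumption 1 hold, and let (4) be solved exactly.

a) Under Assumption 2, let $\mathbf x_J(t)$ be the output for $\mathbf H(t)$. It is almost surely continuous in $t$. With probability at least $1-e^{-cM}$, its gain is at least $c_1M/W$ for all $t\in[0,1]$.

b) If $M\to\infty$ with $K/M$ bounded, the design $\mathbf H\mapsto\mathbf x_J$ is stable.

*Proof:* See Appendix B. ∎

## IV. Barrier for Continuous and Stable Receivers

### A. Geometry of the Better Beams

A standard second-moment computation shows that $M/W$ need not be the order of the true optimum.

*Lemma 1 (Better Beams Exist):* Under Assumption 1 and equal demands, with probability at least 0.95,

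$$\max_{\mathbf v}\Gamma(\mathbf v;\mathbf H)\ge\frac{M}{100\,W}\ln\frac KM.$$

*Proof:* See Appendix C. ∎

We next show that beams far above $M/W$ lie in small isolated pieces, even when the channel is allowed to move.

Let $\{\mathbf H(\tau):\tau\in\mathcal T\}$ be a finite family of channel snapshots. The entries are independent copies of one circularly symmetric, unit-variance Gaussian process on $\mathcal T$, with arbitrary correlation $\rho(\tau,\tau')$. A *probe* is a pair $p=(\tau,\mathbf v)$ with $\|\mathbf v\|=1$. Put $X_k(p)=\mathbf h_k(\tau)^H\mathbf v$ and

$$\operatorname{dist}(p,p')=\big(1-|\rho(\tau,\tau')|^2\,|\mathbf v^H\mathbf v'|^2\big)^{1/2}.$$

This is the distance between the lines spanned by $X_k(p)$ and $X_k(p')$ in $L^2$. It obeys the triangle inequality and is at least $\operatorname{dist}(\mathbf v,\mathbf v')$.

Fix $n\le K$ and $\kappa\in(0,1]$. A probe is *good* if $|X_k(p)|\ge\kappa$ for all $k\le n$. A *chain* is a finite sequence of good probes in which consecutive distances are at most $2\kappa$.

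*Lemma 2 (No Long Chains):* Suppose that $n\kappa^2\ge608M$ and $|\mathcal T|\le e^{3M}$. Let $m$ be the least power of two with $m\ge\ln(e/\kappa)$. With probability at least $1-e^{-mM}$, no chain has endpoints at distance $4m^2\kappa$ or more.

*Proof:* See Appendix D. ∎

The logarithm in Lemma 1 reflects the roughly $M\ln(1/\kappa)$ nats needed to describe one beam. A long chain contains a binary tree of $m$ beams that needs only $O(M)$ nats per beam, while its members fade almost separately. This removes the logarithm.

### B. Converse Theorems

*Theorem 3 (Limit on Tracking):* Under Assumptions 1 and 2, with probability at least $1-2e^{-M}$, every continuous map $\mathbf v:[0,1]\to\mathbb C^M$ satisfies

$$\min_{t\in[0,1]}\Gamma(\mathbf v(t);\mathbf H(t))<C_1\frac MW.$$

The map may depend on the entire channel path, and its speed is unrestricted.

*Proof:* See Appendix E. ∎

For example, each SCA iteration in [1, App. A] minimizes a strongly convex function that depends continuously on the channel and on the previous iterate. Theorem 3 thus covers any fixed number of these iterations from a fixed starting point.

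The next theorem concerns a single channel realization. It allows the output of a design to be refined locally in an arbitrary way.

*Theorem 4 (Limit on Stable Designs):* Under Assumption 1, say that a design $F$ *succeeds* if $\|F(\mathbf H)\|\ge1/2$ and some $\mathbf v$ with $\operatorname{dist}(\mathbf v,F(\mathbf H))\le\sqrt{M/K}$ has gain at least $C_1M/W$.

a) If $F$ has sensitivity at most $D$, where $D\ge1$, its success probability is at most

$$C\left(\frac{D\ln^3(eK/M)}{M}\right)^{1/4}.$$

b) If $M\to\infty$ with $K/M$ bounded, the success probability of every stable sequence of designs tends to zero.

*Proof:* See Appendix E. ∎

The condition $\|F\|\ge1/2$ prevents a design from appearing stable merely by shrinking its output.

### C. Overall Threshold

Theorems 1–4 give the main result.

*Corollary 1 (Threshold):* Under Assumptions 1 and 2, for every DSI profile, with probability at least $1-e^{-cM}$,

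$$c_1\frac MW\le\sup_{\mathbf v(\cdot)\text{ continuous}}\ \min_{t\in[0,1]}\Gamma(\mathbf v(t);\mathbf H(t))\le C_1\frac MW.$$

Under Assumption 1, let $M\to\infty$ with $K/M$ bounded, and consider stable designs with output norm at least $1/2$. One such design attains $c_1M/W$ with probability tending to one. Every such design attains $C_1M/W$ with probability tending to zero. The constants do not depend on $K/M$.

## V. Consequences for Learning and Discussions

### A. Convergence Speed

Let the global objective $f$ be $L$-smooth and $\mu$-strongly convex, with minimum $f^*$ and current gradient $\mathbf g\ne\mathbf 0$. Condition on the current model $\mathbf w$ and the channel. The conditional form of the learning rate in [1, Lemma 2] is $\zeta/L$, where

$$\zeta=\Big(1+\frac{B\sigma_0^2}{2P\Gamma\|\mathbf g\|^2}\Big)^{-1}.$$

*Corollary 2 (Per-Round Contraction):* On the event of Theorem 1, the updated model $\mathbf w_+$ satisfies

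$$\mathbb E[f(\mathbf w_+)]-f^*\le\left[1-\frac\mu L\Big(1+\frac{B\sigma_0^2W}{2c_1PM\|\mathbf g\|^2}\Big)^{-1}\right](f(\mathbf w)-f^*),$$

where the expectation is over the receiver noise.

*Proof:* The gradient estimate has mean $\mathbf g$ and second moment $\|\mathbf g\|^2/\zeta$. Smoothness gives an expected decrease of at least $\zeta\|\mathbf g\|^2/(2L)$. Now use $\|\mathbf g\|^2\ge2\mu(f(\mathbf w)-f^*)$ and Theorem 1. ∎

The bound on $1/\Gamma$ used in [1, eq. (55)] is $Q/\min_k|h_k|^2$ for scalar channels $h_k$. It is typically of order $KQ$ in Rayleigh fading, whereas ours is of order $W/M\le Q/M$. For identical local gradients and $d_k=1/K$, we have $W=\|\mathbf g\|^2/K$. An energy of order $B\sigma_0^2/(MK)$ per client then gives $\zeta\ge1/2$.

### B. Scope of the Results

The constants are far from optimized. The results are scaling laws for large arrays and do not predict performance at $M=4$, the size simulated in [1].

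Theorem 3 shows that the gain must dip, but does not bound the duration of the dip. Theorem 4 does not cover all polynomial-time algorithms. Finally, all results concern the uniform-forcing architecture, with every client served by one beam.

## VI. Conclusion

For large arrays in independent Rayleigh fading, the DSI affects the gain of continuous receivers, up to constant factors, only through the effective load $W$. The same holds for stable receivers when $K/M$ is bounded. A short sequence of convex problems attains the resulting order $M/W$. Better beams can exist, but they are too isolated to be followed continuously or found by stable computation. The sharp constants, small arrays, and general polynomial-time algorithms are not settled here.

## Appendix A: Proof of Theorem 1

We use two standard facts. First, an $a\times b$ matrix $\mathbf A$ with independent $\mathcal{CN}(0,1)$ entries satisfies

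$$\Pr\{\|\mathbf A\|\ge\sqrt2(\sqrt a+\sqrt b)+s\}\le e^{-s^2}.\tag{5}$$

This follows from the expectation bound for real matrices and Gaussian concentration [23].

Second, let $\mathbf A$ be a real standard Gaussian $a\times b$ matrix, $\mathbf n\sim\mathcal N(0,\mathbf I_b)$, and $T$ a closed subset of the unit sphere. Gordon's inequality [22] gives

$$\mathbb E\min_{\boldsymbol\lambda\in T}\|\mathbf A\boldsymbol\lambda\|\ge\sqrt{a-1}-\mathbb E\max_{\boldsymbol\lambda\in T}\mathbf n^T\boldsymbol\lambda.\tag{6}$$

*1) Representation of the Channels:* Take independent $\mathbf n_k\sim\mathcal{CN}(0,\mathbf I_M)$ and $\gamma_k\sim\mathcal{CN}(0,1)$. Generate the groups in order. For $k\in\mathcal G_i$, put

$$\mathbf u_i=\frac{\mathbf x_{i-1}}{\|\mathbf x_{i-1}\|},\qquad\xi_k=\mathbf u_i^H\mathbf n_k,\qquad\mathbf h_k=\mathbf n_k+(\bar\gamma_k-\xi_k)\mathbf u_i.$$

Since $\mathbf u_i$ depends only on earlier groups, $\mathbf H$ has the required law. Conditioning on all the $\gamma_k$ and revealing the groups in order shows that the $\xi_k$ are independent $\mathcal{CN}(0,1)$ variables, independent of the $\gamma_k$. Moreover,

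$$\mathbf h_k^H\mathbf u_i=\gamma_k,\qquad|z_k|\ge|y_k|\ge|\gamma_k|/2,\qquad\|\mathbf h_k-\mathbf n_k\|\le|\gamma_k|+|\xi_k|.\tag{7}$$

*2) A Restricted Singular Value Bound:* Fix a stage $j$. Below, sums and matrices include only the clients admitted so far. For $k\in\mathcal G_i$, define

$$\omega_k=18\theta\,2^{-i}(3/4)^{j-i}\le1,\qquad a_k=|\gamma_k|/\omega_k.$$

Since $|\mathcal G_i|\le4^iM$, we have $\sum_k\omega_k^2\le741\theta^2M$. Let $V=\sum_k[(|\xi_k|-a_k)^+]^2$. Its terms are independent, and

$$\mathbb Ee^{[(|\xi_k|-a_k)^+]^2/2}\le1+\mathbb E\big[e^{|\xi_k|^2/2}\mathbf 1\{|\gamma_k|\le\omega_k|\xi_k|\}\big]\le1+\omega_k^2\,\mathbb E\big[|\xi_k|^2e^{|\xi_k|^2/2}\big]=1+4\omega_k^2.$$

Hence $\Pr\{V>M/100\}\le e^{-M/400}$. By Jensen's inequality, the same tail bound holds for $\mathbb E[V\mid\boldsymbol\gamma]$.

Condition on a $\boldsymbol\gamma$ with $\mathbb E[V\mid\boldsymbol\gamma]\le M/100$. Let $T$ be the set of complex unit vectors with $\sum_ka_k|\lambda_k|\le\sqrt M/10$. On $T$,

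$$\operatorname{Re}(\boldsymbol\xi^H\boldsymbol\lambda)\le\sqrt M/10+\sqrt V,$$

and the right side has conditional mean at most $\sqrt M/5$.

Let $\mathbf N=[\mathbf n_k]$, which is independent of $\boldsymbol\gamma$. The map $\boldsymbol\lambda\mapsto\operatorname{Re}(\mathbf N\boldsymbol\lambda)$ is a real Gaussian matrix with $M$ rows and entry variance $1/2$. If $T$ is nonempty, (6) gives

$$\mathbb E\min_T\|\operatorname{Re}(\mathbf N\boldsymbol\lambda)\|\ge\sqrt{(M-1)/2}-\sqrt M/5\ge\sqrt M/2.$$

By Gaussian concentration, the minimum is at least $0.4\sqrt M$ except with probability $e^{-M/100}$. Treating $\boldsymbol\lambda/\|\boldsymbol\lambda\|\in T$ and its complement separately, we obtain

$$0.4\sqrt M\|\boldsymbol\lambda\|\le\|\mathbf N\boldsymbol\lambda\|+4\sum_ka_k|\lambda_k|\quad\text{for all }\boldsymbol\lambda.$$

By (7) and $|\gamma_k|\le a_k$,

$$\|(\mathbf H-\mathbf N)\boldsymbol\lambda\|\le2\sum_ka_k|\lambda_k|+\sqrt V\|\boldsymbol\lambda\|.$$

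Thus, except with probability $3e^{-M/400}$,

$$\sqrt M\|\boldsymbol\lambda\|\le4\big(\|\mathbf H\boldsymbol\lambda\|+S(\boldsymbol\lambda)\big)\quad\text{for all }\boldsymbol\lambda,\qquad S(\boldsymbol\lambda):=6\sum_ka_k|\lambda_k|.\tag{8}$$

The number of $k\in\mathcal G_j$ with $|\gamma_k|\le2\delta_j$ is binomial with mean at most $4\theta^2M$. By the Chernoff bound, except with probability $e^{-cM}$,

$$\#\{k\in\mathcal G_j:|\gamma_k|\le2\delta_j\}\le10^{-4}M.\tag{9}$$

There are $O(\ln K)$ stages. Hence (8) and (9) hold at all stages with probability at least $1-e^{-cM}$. We work on this event.

*3) Induction Over the Stages:* Put $\beta_j=\delta_j/4$. We claim that

$$\|\mathbf x_j-\mathbf x_{j-1}\|\le\beta_j,\qquad\sum_k\big[(|\mathbf h_k^H\mathbf x_j-z_k|-r_{k,j})^+\big]^2\le\beta_j^2.\tag{10}$$

Assume this for the earlier stages. Set $r_{k,j-1}=0$ for $k\in\mathcal G_j$, and let

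$$b_k=(|\mathbf h_k^H\mathbf x_{j-1}-z_k|-r_{k,j-1})^+.$$

The old clients contribute at most $\beta_{j-1}=\delta_j/2$ to $\|\mathbf b\|$. For a new client,

$$b_k=(\phi_k-|y_k|)^+\le\delta_j\mathbf 1\{|\gamma_k|\le2\delta_j\}+\mathbf 1\{j=0\}\,\theta^2\sqrt{Mq_k/W}.$$

Therefore (2) and (9) give

$$\|\mathbf b\|\le\delta_j/2+(10^{-2}+\theta)\delta_j\sqrt M\le\beta_j\sqrt M/8.\tag{11}$$

By (7), the tolerance of a client $k\in\mathcal G_i$ grows by

$$r_{k,j}-r_{k,j-1}=\tfrac16|z_k|(2/3)^{j-i}\ge6\beta_ja_k.\tag{12}$$

Let $\lambda_k$ be the displacement from $\mathbf h_k^H\tilde{\mathbf x}_j$ to its projection onto the disk with center $z_k$ and radius $r_{k,j}$. Stationarity in (4) reads

$$\boldsymbol\Delta:=\tilde{\mathbf x}_j-\mathbf x_{j-1}=\mathbf H\boldsymbol\lambda.$$

A nonzero $\lambda_k$ points toward $z_k$, so

$$\operatorname{Re}\big[\bar\lambda_k(\mathbf h_k^H\tilde{\mathbf x}_j-z_k)\big]=-|\lambda_k|(r_{k,j}+|\lambda_k|).$$

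Also,

$$\operatorname{Re}\big[\bar\lambda_k(z_k-\mathbf h_k^H\mathbf x_{j-1})\big]\le|\lambda_k|(r_{k,j-1}+b_k).$$

Add these two relations and sum over $k$. The left sides total $\|\boldsymbol\Delta\|^2$. Using (12), and then (11) and (8), we obtain

$$\|\boldsymbol\Delta\|^2+\|\boldsymbol\lambda\|^2+\beta_jS(\boldsymbol\lambda)\le\|\mathbf b\|\|\boldsymbol\lambda\|\le\tfrac12\beta_j\big(\|\boldsymbol\Delta\|+S(\boldsymbol\lambda)\big).$$

It follows that $\|\boldsymbol\Delta\|\le\beta_j/2$, $\|\boldsymbol\lambda\|\le\beta_j/4$, and $S(\boldsymbol\lambda)\le\beta_j/8$. Since $\sum_j\beta_j<1/2$, the projection in step 3 is inactive. This proves (10). For later use, (8) also gives

$$\|\boldsymbol\lambda\|\le1/\sqrt M.\tag{13}$$

At the last stage, (10) yields $|\mathbf h_k^H\mathbf x_J|\ge|z_k|/2-\beta_J\ge\phi_k/4$. The gain bounds follow from (3) and $\|\mathbf x_J\|\le3/2$.

*4) Complexity:* By (5), $\|\mathbf H\|\le4\sqrt K$ except with probability $e^{-K}$. Suppose that each problem (4) is solved only to distance $1/K$. This changes $\|\boldsymbol\Delta\|$ and the residual norm by at most $4/\sqrt K$. That is at most $\beta_j/2$, because $\beta_j\ge\theta\sqrt{M/K}/8$. Hence (10) remains valid.

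The condition number of (4) is $O(K)$. Accelerated gradient descent started at $\mathbf x_{j-1}$ therefore needs $O(\sqrt K\ln K)$ iterations, each of cost $O(KM)$. It uses only admitted channels, so step 1 still applies. Summing over the stages gives the stated cost. ∎

## Appendix B: Proof of Theorem 2

*1) Continuity:* Let $\Lambda(t)=K+\|\mathbf H(t)\|_F+\|\dot{\mathbf H}(t)\|_F$. Suppose that the earlier iterates and targets are Lipschitz in $t$. Conditionally on the earlier groups, each $y_k(t)$ with $k\in\mathcal G_j$ has Lipschitz paths and is complex Gaussian with variance at least $1/4$.

If $y_k$ has a zero and Lipschitz constant at most $A$, then $|y_k(i/N)|\le A/N$ for some $0\le i\le N$. This has probability at most $4(N+1)A^2/N^2$, which tends to zero as $N\to\infty$. Thus $y_k$ almost surely has no zero, and $z_k$ is Lipschitz.

Put $\gamma_k(t)=y_k(t)/\|\mathbf x_{j-1}(t)\|$. Differentiating $z_k$ gives, almost everywhere,

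$$|\dot z_k|\le\Lambda^C(1+\|\dot{\mathbf x}_{j-1}\|)(1+1/|\gamma_k|).\tag{14}$$

The point $\tilde{\mathbf x}_j$ is the zero of

$$\Phi(\mathbf x)=\mathbf x-\mathbf x_{j-1}+\sum_k\mathbf h_k\,s(\mathbf h_k^H\mathbf x-z_k;\,r_{k,j}),\qquad s(y;r)=(1-r/|y|)^+y.$$

Strong convexity gives $\|\mathbf x-\mathbf x'\|\le\|\Phi(\mathbf x)-\Phi(\mathbf x')\|$. In particular, $\|\tilde{\mathbf x}_j-\mathbf x_{j-1}\|\le\|\Phi(\mathbf x_{j-1})\|\le\Lambda^C$. The function $s$ is 1-Lipschitz in each argument, and the final projection is nonexpansive. Hence $\mathbf x_j$ is Lipschitz, with

$$\|\dot{\mathbf x}_j\|\le\Lambda^C\Big(1+\|\dot{\mathbf x}_{j-1}\|+\sum_k|\dot z_k|\Big).\tag{15}$$

Induction on $j$ proves continuity.

*2) Gain at All Times:* Let $U(t)=\min_k|\mathbf h_k(t)^H\mathbf x_J(t)|/\phi_k$, which is Lipschitz. Iterating (14) and (15) gives

$$|\dot U|\le\Lambda^{C(J+1)}\prod_{j=0}^J\Big(1+\sum_{k\in\mathcal G_j}\frac1{|\gamma_k|}\Big).$$

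At each fixed time the $\gamma_k$ are independent $\mathcal{CN}(0,1)$ variables, and $\mathbb E|\gamma_k|^{-3/2}<\infty$. The product therefore has $L^{3/2}$ norm at most $(CK)^{J+1}$. The entries of $\dot{\mathbf H}$ have variance at most $K^2$. By Gaussian moment bounds, the first factor has $L^6$ norm at most $K^{C(J+1)}$.

Theorem 1 gives $\Pr\{U(t)<1/4\}\le e^{-cM}$ for each $t$. Hölder's inequality with exponents $3/2$, $6$, and $6$ yields

$$\mathbb E\int_0^1|\dot U(t)|\,\mathbf 1\{U(t)<1/4\}\,dt\le e^{C\ln^2K-cM/6}.$$

If $U(0)\ge1/4$ and $\min_tU(t)<1/8$, the integral is at least $1/8$. By Markov's inequality and Assumption 1, $\min_tU(t)\ge1/8$ with probability at least $1-e^{-cM}$. Together with (3), this proves a).

*3) Stability:* Primes denote quantities computed from $\mathbf H_\varepsilon$. Call a quantity *negligible* if it tends to zero in probability in the iterated limit of Definition 1. Since $J$ is bounded, it suffices to show by induction that $\|\mathbf z-\mathbf z'\|/\sqrt M$ and $\|\mathbf x_j-\mathbf x_j'\|$ are negligible at each stage.

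Condition on the earlier groups in both matrices, and put $\nu=\varepsilon+\|\mathbf x_{j-1}-\mathbf x_{j-1}'\|\le2$. For $k\in\mathcal G_j$, we have $\mathbb E|y_k-y_k'|^2\le C\nu^2$ and

$$|z_k-z_k'|\le2|y_k-y_k'|+2\phi_k\min\{1,\ |y_k-y_k'|/|y_k|\}.$$

The event $|y_k|^2\le\nu$ has probability at most $4\nu$. Splitting on it gives $\mathbb E|z_k-z_k'|^2\le C(1+\phi_k^2)\nu$. Since $\sum_k\phi_k^2\le2K=O(M)$, the claim for the targets follows.

On the event of Appendix A, $(\mathbf x_j,\boldsymbol\lambda)$ is the saddle point of

$$\mathcal L(\mathbf x,\boldsymbol\lambda)=\|\mathbf x-\mathbf x_{j-1}\|^2+\sum_k\Big(2\operatorname{Re}[\bar\lambda_k(z_k-\mathbf h_k^H\mathbf x)]-2r_{k,j}|\lambda_k|-|\lambda_k|^2\Big).$$

The same holds for the primed problem. The saddle inequalities give

$$\|\mathbf x_j-\mathbf x_j'\|^2\le\mathcal L(\mathbf x_j',\boldsymbol\lambda)-\mathcal L(\mathbf x_j,\boldsymbol\lambda'),\qquad0\le\mathcal L'(\mathbf x_j,\boldsymbol\lambda')-\mathcal L'(\mathbf x_j',\boldsymbol\lambda).$$

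Add them, and bound $|\mathcal L-\mathcal L'|$ using (13) and $|r_{k,j}-r_{k,j}'|\le|z_k-z_k'|$. The result is

$$\|\mathbf x_j-\mathbf x_j'\|^2\le C\Big(\|\mathbf x_{j-1}-\mathbf x_{j-1}'\|+\frac{\|\mathbf z-\mathbf z'\|+\|\mathbf H-\mathbf H_\varepsilon\|}{\sqrt M}\Big).$$

By (5), $\|\mathbf H-\mathbf H_\varepsilon\|\le C\varepsilon\sqrt K$ with probability tending to one. The right side is therefore negligible, which proves b). ∎

## Appendix C: Proof of Lemma 1

Put $a=\frac{M}{100K}\ln\frac KM$. Let $Z$ be the fraction of the unit sphere on which $|\mathbf h_k^H\mathbf v|^2\ge a$ for all $k$. Then $\mathbb EZ=e^{-Ka}$, and it suffices to bound $\Pr\{Z>0\}$ from below.

For two independent uniform beams, $u=\operatorname{dist}^2(\mathbf v,\mathbf v')$ has distribution function $u^{M-1}$. Let $\chi(u)$ be the covariance of their two threshold indicators for one client. Then

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E_u\big(1+e^{2a}\chi(u)\big)^K.$$

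Each indicator has variance at most $a$, so $\chi\le a$. The Hille–Hardy formula and the Laguerre bound $|L_i(x)|\le e^{x/2}$ [24] also give

$$\chi(u)=\sum_{i\ge1}(1-u)^i\Big(\int_0^aL_i(x)e^{-x}dx\Big)^2\le a^2\frac{1-u}u\le\frac{a^2}u\ln\frac1u.$$

Use the first bound for $u\le\sqrt{M/K}$ and the second otherwise. In both cases $K\chi(u)\le\frac M{50}\ln\frac1u$. Since $e^{2a}\le1.01$, the moment ratio is at most $\mathbb E\,u^{-0.05(M-1)}=1/0.95$. The Cauchy–Schwarz inequality gives $\Pr\{Z>0\}\ge0.95$. ∎

## Appendix D: Proof of Lemma 2

Write $m=2^\ell$ and $R_i=4^{i+1}\kappa$, so that $R_\ell=4m^2\kappa$. We may assume $R_\ell\le1$, since no distance exceeds one.

*1) A Long Chain Contains a Binary Tree:* Call a chain an *$i$-segment* if its last probe is the first one at distance at least $R_i$ from its starting probe. All its probes lie within $R_i+2\kappa$ of the start. A chain with endpoints at distance at least $R_\ell$ contains an $\ell$-segment.

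For $i\ge1$, an $i$-segment contains two $(i-1)$-segments. One runs forward from its first probe, and the other runs backward from its last probe. Any probe of one and any probe of the other are at distance at least

$$R_i-2(R_{i-1}+2\kappa)\ge4^i\kappa.$$

Repeating this split gives a binary tree with $m$ leaves. Label each node by the starting probe of its segment. Leaves whose lowest common ancestor has height $i$ are at distance at least $4^i\kappa$. Each leaf has $2^{i-1}$ such partners.

*2) Counting the Trees:* For each $i\le\ell$, fix a maximal $(R_i/40)$-separated set of lines in $\mathbb C^M$. Round the beam of each node of height $i$ to a nearest member of this set. Keep the snapshot indices of the leaves.

A ball of radius $r\le1$ in the space of lines has measure $r^{2(M-1)}$. Hence a ball of radius $R$ contains at most $(1+2R/s)^{2M}$ members of an $s$-separated set, for $s\le1$.

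The rounded beam of a child is within $2R_i$ of the rounded beam of its parent of height $i$. Given the parent, the child thus has at most $641^{2M}\le e^{13M}$ choices. There are fewer than $2m$ children in total. The root has at most $(21/\kappa)^{2M}\le e^{7mM}$ choices, and the leaf indices have at most $e^{3mM}$ choices.

There are therefore at most $e^{36mM}$ rounded trees. Rounding moves each leaf by at most $\kappa/10$. We need only consider trees whose rounded leaves $p_a=(\tau_a,\mathbf v_a)$, $1\le a\le m$, satisfy

$$\operatorname{dist}(p_a,p_b)\ge4^i\kappa/2\tag{16}$$

whenever their lowest common ancestor has height $i$.

*3) Probability of One Tree:* Fix such a tree. Let $\mathcal E_a$ be the event that some good probe $(\tau_a,\mathbf v)$ has $\operatorname{dist}(\mathbf v,\mathbf v_a)\le\kappa/10$. We bound $\Pr(\bigcap_a\mathcal E_a)$.

For $k\le n$, let $\mathcal B_{k,a}=\{|X_k(p_a)|<\kappa/2\}$. Its probability is $\pi_0=1-e^{-\kappa^2/4}\ge\kappa^2/5$. Given $X_k(p_a)$, the variable $X_k(p_b)$ is complex Gaussian with variance $\operatorname{dist}^2(p_a,p_b)$. Bounding its density and using (16) gives

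$$\sum_{b\ne a}\Pr(\mathcal B_{k,b}\mid\mathcal B_{k,a})\le\sum_{i\ge1}2^{i-1}16^{-i}<\frac12.$$

*Assign* client $k$ to leaf $a$ if $\mathcal B_{k,a}$ occurs and no other $\mathcal B_{k,b}$ does. This has probability at least $\pi_0/2$. Let $Z_a$ be the number of clients assigned to $a$.

Condition on the assignments of all clients. The clients remain independent. Before conditioning, the component of $\mathbf h_k(\tau_a)$ orthogonal to $\mathbf v_a$ is independent of $\mathcal B_{k,a}$. For a client assigned to $a$, this component therefore has conditional density at most 2 relative to its Gaussian law.

Suppose that $\mathcal E_a$ occurs. Write the good beam as $s_1\mathbf v_a+s_2\mathbf u$, where $\mathbf u\perp\mathbf v_a$ is a unit vector, $|s_1|\le1$, and $|s_2|\le\kappa/10$. Every client assigned to $a$ then satisfies

$$\kappa\le\kappa/2+(\kappa/10)\,|\mathbf h_k(\tau_a)^H\mathbf u|.$$

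So the $(M-1)\times Z_a$ matrix of their orthogonal components has norm at least $5\sqrt{Z_a}$.

If $Z_a\ge M$, then (5) bounds the conditional probability of this matrix event by $2^{Z_a}e^{-4Z_a}\le e^{-Z_a}$. In every case, the probability is at most $e^{M-Z_a}$. The matrix events of different leaves involve disjoint sets of clients, so they are conditionally independent.

Finally, $\sum_aZ_a$ is binomial with $n$ trials and success probability at least $m\pi_0/2$. Thus

$$\Pr\Big(\bigcap_a\mathcal E_a\Big)\le e^{mM}\,\mathbb Ee^{-\sum_aZ_a}\le\exp\Big(mM-\frac{nm\kappa^2}{16}\Big)\le e^{-37mM}.$$

A union bound over the $e^{36mM}$ trees proves the lemma. ∎

## Appendix E: Proofs of Theorems 3 and 4

*1) Reduction to Equal Thresholds:* Choose an absolute constant $n_0\ge608$ such that every $\kappa\le\sqrt{608/n_0}$ satisfies $4m^2\kappa\le1/2$. This is possible because $m\le2\ln(e/\kappa)$. Put $C_1=17n_0$.

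First suppose that $W\le n_0\sum_{k\le M}q_k$. By (5), except with probability $e^{-M}$, every beam satisfies

$$\Gamma\sum_{k\le M}q_k\le\|[\mathbf h_1,\dots,\mathbf h_M]\|^2\le16M.$$

Hence $\Gamma<C_1M/W$, and both theorems follow in this case.

Otherwise $W=nq_n$ for some $n>M$. Since $nq_n\le(n/M)\sum_{k\le M}q_k$, we have $n>n_0M$. Put $\kappa=\sqrt{608M/n}$. Then

$$4m^2\kappa\le\tfrac12,\qquad\kappa\ge4\sqrt{M/K},\qquad m\le2\ln(eK/M).\tag{17}$$

Every unit beam with gain at least $C_1M/W$ satisfies

$$|\mathbf h_k^H\mathbf v|\ge2\kappa\quad\text{for all }k\le n.\tag{18}$$

*2) Proof of Theorem 3:* The band limit gives

$$\mathbb E\sup_t\|\dot{\mathbf H}\|_F^2\le2\,\mathbb E\int_0^1\big(\|\dot{\mathbf H}\|_F^2+\|\ddot{\mathbf H}\|_F^2\big)dt\le4K^6.$$

Thus $\sup_t\|\dot{\mathbf H}\|_F\le e^M$ except with probability $e^{-M}$. Let $\mathcal T$ consist of $\lceil e^{2M}\rceil+1$ equally spaced times, including 0 and 1.

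Suppose that a continuous beam has gain at least $C_1M/W$ throughout the window. It never vanishes, so we may normalize it. Replacing $t$ by a nearest grid time changes each $\mathbf h_k(t)$ by at most $e^{-M}\le\kappa$. By (18), that grid time and $\mathbf v(t)$ form a good probe.

Two probes with the same beam and adjacent grid times are at distance at most $Ke^{-2M}\le\kappa$. By uniform continuity of the beam, a sufficiently fine sampling of $t$ therefore gives a chain from time 0 to time 1.

Its endpoints are at distance at least $\sqrt{1-|\rho(1)|^2}>1/2$. By (17) and Lemma 2, such a chain exists with probability at most $e^{-M}$. ∎

*3) Proof of Theorem 4:* Fix $x\in[1/M,1]$ and put $\varepsilon=\kappa\sqrt x$. Let $p_s$ be the success probability, and let

$$p_u=\Pr\{\|F(\mathbf H)-F(\mathbf H_\varepsilon)\|>\kappa/4\}.$$

Let $N$ be the least even integer with $N\ge32m^4/x$. Then $N\le34m^4/x$ and $N+1\le e^{3M}$. Apply the transition $\mathbf H\mapsto\mathbf H_\varepsilon$ repeatedly to obtain a stationary reversible Markov chain $\mathbf H^{(0)},\dots,\mathbf H^{(N)}$.

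First fix the seed. Let $\psi(\mathbf H,\mathbf H')$ indicate that $F$ succeeds on both inputs and that its outputs differ by at most $\kappa/4$. The operator

$$(\mathcal Ag)(\mathbf H)=\mathbb E[\psi(\mathbf H,\mathbf H_\varepsilon)\,g(\mathbf H_\varepsilon)\mid\mathbf H]$$

is self-adjoint. Since $N$ is even, the spectral theorem and Jensen's inequality give

$$\mathbb E\prod_{i=1}^N\psi(\mathbf H^{(i-1)},\mathbf H^{(i)})=\langle1,\mathcal A^N1\rangle\ge\langle1,\mathcal A1\rangle^N.$$

The matrices $\mathbf H$ and $\mathbf H_\varepsilon$ are conditionally independent and identically distributed given a common Gaussian component. The probability that both are successes is thus at least the square of the success probability. Averaging over the seed with Jensen's inequality gives

$$\mathbb E\prod_{i=1}^N\psi(\mathbf H^{(i-1)},\mathbf H^{(i)})\ge\big[(p_s^2-p_u)^+\big]^N.\tag{19}$$

When the product equals one, choose at each step a unit beam that witnesses the success. These beams form good probes by (18). Outputs have norm at least $1/2$, so consecutive output lines are at distance at most $\kappa/2$. By (17), each witness is within $\kappa/4$ of its output. The change of snapshot adds at most $\varepsilon\le\kappa$. The probes therefore form a chain.

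With $R=4m^2\kappa\le1/2$, the squared distance between its endpoints is at least

$$1-(1-\varepsilon^2)^N\ge1-e^{-2R^2}\ge R^2.$$

By Lemma 2, the left side of (19) is at most $e^{-mM}$. Hence

$$p_s^2\le p_u+\exp\Big(-\frac{xM}{34m^3}\Big).\tag{20}$$

For a), we may assume $Dm^3\le M$, since the claim is otherwise trivial by (17). Markov's inequality gives $p_u\le16Dx$. Choose $x=\sqrt{m^3/(DM)}$, which lies in $[1/M,1]$, and use $e^{-y}\le1/y$ in (20). Then $p_s^2\le50\sqrt{Dm^3/M}$, and (17) proves a).

For b), let $K/M\le\alpha$ and fix $\varepsilon\le\alpha^{-1/2}$. By (17), $m$ is bounded, $\kappa/4\ge\alpha^{-1/2}$, and $x=\varepsilon^2/\kappa^2$ lies in $[\varepsilon^2,1]$. The exponential in (20) vanishes as $M\to\infty$. By stability, $\limsup_Mp_u$ vanishes as $\varepsilon\to0$. Thus $p_s\to0$. ∎
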